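# A short proof of Kim's convergence theorem for common solutions in Hilbert spaces, with the corrected step-size condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim (Fixed Point Theory Appl. 2012:185, 2012) stated a strong convergence theorem for an iteration that seeks a common solution of a mixed equilibrium problem, two fixed point problems, and a variational inequality for a Lipschitzian relaxed cocoercive mapping. Starting from a contraction estimate recorded by Saeidi (arXiv:0909.4291), we prove this theorem by one scalar inequality, provided that the step sizes eventually stay away from both ends of their permitted interval. The printed theorem omits this proviso and is false without it: we give a counterexample for every permitted step-size sequence that violates it. As in Kim's theorem, a common solution is assumed to exist and the iterates are understood to lie in the domain of the mappings. The proof uses neither asymptotic regularity nor weak convergence, allows arbitrary means on the semigroup, and gives a rate of convergence.

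**MSC:** 47H05; 47H09; 47H10; 47J20; 47J25

**Keywords:** mixed equilibrium problem; variational inequality; relaxed cocoercive mapping; contraction; common fixed point

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. Given $\theta:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, the *mixed equilibrium problem* has the solution set

$$\Omega=\{p\in C:\theta(p,x)+\varphi(x)-\varphi(p)\ge0,\ \forall x\in C\}.$$

Given $B:C\to H$, the *variational inequality problem* has the solution set

$$VI(C,B)=\{p\in C:\langle Bp,x-p\rangle\ge0,\ \forall x\in C\}.$$

We call $B$ *relaxed $(\xi,\nu)$-cocoercive*, where $\xi,\nu>0$, if

$$\langle Bx-By,x-y\rangle\ge-\xi\|Bx-By\|^2+\nu\|x-y\|^2,\quad\forall x,y\in C.$$

A mapping $T$ is *nonexpansive* if it is $1$-Lipschitzian, and $F(T)$ stands for its fixed point set.

In 2000, Moudafi [1] approximated fixed points of a nonexpansive mapping by mixing it with a contraction $f$. In 2006, Marino and Xu [2] added a strongly positive linear operator $A$ to this method. In 2008, Ceng and Yao [3] treated mixed equilibrium problems through an auxiliary problem built from a functional $K$ and a mapping $\eta$.

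In 2012, Kim [4] combined these devices in the following scheme, where $x_0\in C$:

$$\begin{cases}\theta(z_n,x)+\varphi(x)-\varphi(z_n)+\frac1{r_n}\langle K'(z_n)-K'(x_n),\eta(x,z_n)\rangle\ge0,\quad\forall x\in C,\\ y_n=(1-\gamma_n)x_n+\gamma_nT_{\mu_n}W_nP_C(I-\delta_nB)z_n,\\ x_{n+1}=\alpha_n\gamma f(W_nx_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)T_{\mu_n}W_ny_n.\end{cases}\tag{1.1}$$

Here $W_n$ is formed from nonexpansive mappings $T_1,\dots,T_n$, and $T_{\mu_n}$ is an average of a nonexpansive semigroup $\Im$ (see Section 2). The mapping $B$ is $L$-Lipschitzian and relaxed $(\xi,\nu)$-cocoercive. Put

$$\mathcal F=\bigcap_{i=1}^\infty F(T_i)\cap F(\Im)\cap\Omega\cap VI(C,B),\qquad\bar\delta=\frac{2(\nu-\xi L^2)}{L^2}.$$

Theorem 3.1 of [4] asserts strong convergence to a point of $\mathcal F$ when $\mathcal F\neq\emptyset$, under hypotheses listed in Section 3. Its requirement on the positive numbers $\delta_n$ is

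$$\delta_{n+1}-\delta_n\to0,\qquad a\le\delta_n\le b\quad\text{for some }0\le a\le b\le\bar\delta.\tag{1.2}$$

Condition (1.2) forces $\nu>\xi L^2$. In 2009, Saeidi [5] had pointed out that in this case $P_C(I-\delta B)$ is a contraction for $0<\delta<\bar\delta$, so that $VI(C,B)$ is a single point. Estimates of this kind also underlie the work of Verma [6] and of Noor and Huang [7] on projection schemes without a viscosity term.

The closest earlier simplification known to us is due to Agarwal, Soori and O'Regan [8]. They observed, for related schemes, that a proof may stop once it reaches $\|Bz_n-Bp\|\to0$ for a solution $p$, since this gives $z_n\to p$. Applied to [4], their argument removes what follows formula (3.24) there. It still needs Lemmas 3.1–3.6 of [4], including the long proof that $\|x_{n+1}-x_n\|\to0$ by Suzuki's lemma [9]. Recently, Sulaver [10] avoided conditions on successive differences in a related scheme without a semigroup, using descent estimates and weak cluster points. There the solution need not be unique.

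In this paper, we use the contraction at the start of the argument. The equilibrium step, $W_n$ and $T_{\mu_n}$ do not increase the distance to $p\in\mathcal F$, and the terms containing $\alpha_n$ form a vanishing perturbation. This gives

$$\|x_{n+1}-p\|\le(1-c)\|x_n-p\|+M\alpha_n$$

for large $n$, with constants $c>0$ and $M\ge 0$, and convergence follows at once. The argument requires

$$0<\liminf_{n\to\infty}\delta_n\le\limsup_{n\to\infty}\delta_n<\bar\delta,\tag{1.3}$$

which holds when $0<a\le b<\bar\delta$ in (1.2).

Condition (1.3) is the only restriction that we add to the printed theorem. The proof in [4] uses it tacitly, since (3.24) there is inferred from $\delta_n(\bar\delta-\delta_n)\|Bz_n-Bp\|^2\to0$. We also show that the theorem fails for each sequence satisfying (1.2) but not (1.3), leaving aside the trivial case where $C$ is one point. Thus we prove Kim's theorem for exactly those step sizes for which it is true.

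## 2 Preliminaries

The projection $P_C$ is nonexpansive, and a point $p\in C$ equals $P_Cu$ exactly when $\langle u-p,x-p\rangle\le0$ for all $x\in C$. Consequently,

$$P_C(I-\delta B)p=p,\quad\forall p\in VI(C,B),\ \delta>0.\tag{2.1}$$

Let $T_i:C\to C$ be nonexpansive and $\lambda_i\in[0,1]$ for $i\ge1$. The *$W$-mapping* $W_n:C\to C$ (see [11]) is given by

$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(k=n,\dots,1),\qquad W_n=U_{n,1}.\tag{2.2}$$

In particular, $W_0=I$.

For a semigroup $S$, a *nonexpansive semigroup* $\Im=\{T_t:t\in S\}$ on $H$ consists of nonexpansive self-mappings of $H$ with $T_{st}=T_sT_t$. Suppose that its common fixed point set $F(\Im)$ is nonempty, so that all orbits are bounded. Let $X$ be a linear space of bounded real functions on $S$, with the supremum norm, containing $1$ and all the functions $t\mapsto\langle T_tx,y\rangle$. A *mean* is a functional $\mu\in X^*$ with $\|\mu\|=\mu(1)=1$. By the Riesz theorem, it defines $T_\mu:H\to H$ through

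$$\langle T_\mu x,y\rangle=\mu\bigl(t\mapsto\langle T_tx,y\rangle\bigr),\quad\forall x,y\in H.\tag{2.3}$$

Let $\eta:C\times C\to H$, and let $K:C\to\mathbb R$ be differentiable. We call $(K,\eta)$ *admissible* if there are $\lambda,\kappa,\sigma>0$ with $\sigma\ge\lambda\kappa$ such that, for all $u,v\in C$,

$$\eta(u,v)=-\eta(v,u),\qquad\|\eta(u,v)\|\le\lambda\|u-v\|,\qquad\|K'(u)-K'(v)\|\le\kappa\|u-v\|,$$

$$K(v)-K(u)-\langle K'(u),\eta(v,u)\rangle\ge\frac\sigma2\|u-v\|^2.$$

These requirements are part of (C1) and (C2) in [4], where $\kappa$ is also denoted by $\nu$. Adding the last inequality to its version with $u$ and $v$ exchanged gives

$$\sigma\|u-v\|^2\le\langle K'(u)-K'(v),\eta(u,v)\rangle.\tag{2.4}$$

The rest of this section concerns only the existence of the iterates and is not used in the convergence proof. The usual conditions on $\theta$ are, for all $x,y,z\in C$:

- (E1) $\theta(x,x)=0$;
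- (E2) $\theta(x,y)+\theta(y,x)\le0$;
- (E3) $\limsup_{t\downarrow0}\theta(tz+(1-t)x,y)\le\theta(x,y)$;
- (E4) $\theta(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([12, 13]) *If $\Theta:C\times C\to\mathbb R$ satisfies* (E1)–(E4), *$\rho>0$ and $u\in H$, then exactly one $z\in C$ satisfies $\Theta(z,x)+\rho\langle z-u,x-z\rangle\ge0$ for all $x\in C$.*

**Remark 2.1** Suppose, as in [4], that $\theta$ satisfies (E1)–(E4), $\varphi$ is convex and lower semicontinuous, and $(K,\eta)$ is admissible. Then each $x_n\in C$ determines a unique $z_n\in C$ in (1.1).

Indeed, the right side of (2.4) is at most $\lambda\kappa\|u-v\|^2\le\sigma\|u-v\|^2$. Equality therefore holds in the Cauchy–Schwarz inequality and in both Lipschitz bounds, so

$$\|K'(u)-K'(v)\|=\kappa\|u-v\|,\qquad\eta(u,v)=\frac\lambda\kappa\bigl(K'(u)-K'(v)\bigr).$$

Polarization yields $\langle K'(z)-K'(u),\eta(x,z)\rangle=\lambda\kappa\langle z-u,x-z\rangle$. Now apply Lemma 2.1 with $u=x_n$, $\rho=\lambda\kappa/r_n$ and $\Theta(z,x)=\theta(z,x)+\varphi(x)-\varphi(z)$, which satisfies (E1)–(E4).

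**Remark 2.2** The expressions $K'(x_n)$, $W_nx_n$ and $W_ny_n$ have a meaning only when $x_n,y_n\in C$. Sequences *generated by* (1.1) are therefore understood to lie in $C$, as is implicit in [4]. This is automatic for $C=H$. Remark 3.1 treats iterates that leave $C$.

## 3 Main result: strong convergence and the range of step sizes

In this section, we first prove convergence under part of Kim's hypotheses together with (1.3). We then deduce his theorem under (1.3) and show that this condition is necessary.

**Theorem 3.1** *Let $W_n$, $\Im$ and $X$ be as in Section 2, let $\{\mu_n\}$ be any means on $X$, and suppose that $\mathcal F\ne\emptyset$. Assume that:*

- (A1) *$\theta$ satisfies* (E2), *$(K,\eta)$ is admissible, and $r_n>0$;*
- (A2) *$B:C\to H$ is $L$-Lipschitzian and relaxed $(\xi,\nu)$-cocoercive;*
- (A3) *$f:C\to H$ is $\alpha$-Lipschitzian, $A$ is a bounded linear operator on $H$, and $\gamma>0$;*
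- (A4) *$\alpha_n,\beta_n,\gamma_n\in[0,1]$, $\alpha_n\to0$, $\limsup\beta_n<1$ and $\liminf\gamma_n>0$.*

*If $\{\delta_n\}$ satisfies* (1.3), *then $\mathcal F$ consists of one point $x^*$, and any sequences $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ in $C$ generated by* (1.1) *converge strongly to $x^*$. Moreover,*

$$x^*=P_{\mathcal F}(\gamma f+I-A)x^*\quad\text{and}\quad\langle(\gamma f-A)x^*,x-x^*\rangle\le0,\quad\forall x\in\mathcal F.\tag{3.1}$$

Fix $p\in\mathcal F$. We need three standard estimates, whose proofs we include. The third is the one in [5].

**Lemma 3.1** *$\|T_{\mu_n}W_nx-p\|\le\|W_nx-p\|\le\|x-p\|$ for all $x\in C$.*

*Proof* For $u,y\in H$, (2.3) gives

$$\langle T_{\mu_n}u-p,y\rangle\le\sup_{t\in S}|\langle T_tu-T_tp,y\rangle|\le\|u-p\|\|y\|.$$

This proves the first inequality. By (2.2),

$$\|U_{n,k}x-p\|\le\lambda_k\|U_{n,k+1}x-p\|+(1-\lambda_k)\|x-p\|,$$

and the second follows by downward induction on $k$. □

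**Lemma 3.2** *$\|z_n-p\|\le\|x_n-p\|$.*

*Proof* Take $x=p$ in the first line of (1.1) and add $\theta(p,z_n)+\varphi(z_n)-\varphi(p)\ge0$. By (E2) and the antisymmetry of $\eta$, we get $\langle K'(z_n)-K'(x_n),\eta(z_n,p)\rangle\le0$. Hence, by (2.4),

$$\begin{aligned}\sigma\|z_n-p\|^2&\le\langle K'(z_n)-K'(p),\eta(z_n,p)\rangle\\&\le\langle K'(x_n)-K'(p),\eta(z_n,p)\rangle\le\lambda\kappa\|x_n-p\|\|z_n-p\|.\end{aligned}$$

Since $\lambda\kappa\le\sigma$, the claim follows. □

**Lemma 3.3** *$\|P_C(I-\delta B)x-p\|^2\le\bigl(1-L^2\delta(\bar\delta-\delta)\bigr)\|x-p\|^2$ for all $x\in C$ and $\delta>0$.*

*Proof* By (A2), $2\langle Bx-Bp,x-p\rangle\ge2(\nu-\xi L^2)\|x-p\|^2=L^2\bar\delta\|x-p\|^2$. Thus (2.1) gives

$$\|P_C(I-\delta B)x-p\|^2\le\|x-p-\delta(Bx-Bp)\|^2\le(1-L^2\delta\bar\delta+L^2\delta^2)\|x-p\|^2.\qquad\square$$

*Proof of Theorem 3.1* By (1.3) and (A4), we can choose $q\in(0,1)$, then $c\in(0,1)$, and then $N$, so that for $n\ge N$ we have $\delta_n>0$ and

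$$1-L^2\delta_n(\bar\delta-\delta_n)\le q^2,\qquad(1-\beta_n)\gamma_n(1-q)\ge2c,\qquad\alpha_n(\gamma\alpha+\|A\|)\le c.$$

If $p'\in\mathcal F$, then (2.1) and Lemma 3.3 give $\|p'-p\|\le q\|p'-p\|$. So $\mathcal F=\{p\}$, and (3.1) holds trivially with $x^*=p$.

Put $d_n=\|x_n-p\|$, $w_n=T_{\mu_n}W_ny_n$ and $M=\|\gamma f(p)-Ap\|$. For $n\ge N$, Lemmas 3.1–3.3 give

$$\|w_n-p\|\le\|y_n-p\|\le(1-\gamma_n)d_n+\gamma_nq\|z_n-p\|\le\bigl(1-\gamma_n(1-q)\bigr)d_n.\tag{3.2}$$

The last line of (1.1) can be written as

$$x_{n+1}-p=\beta_n(x_n-p)+(1-\beta_n)(w_n-p)+\alpha_n\bigl(\gamma f(W_nx_n)-Aw_n\bigr).$$

By (3.2), the first two terms together have norm at most $(1-2c)d_n$. Since $W_nx_n$ and $w_n$ lie within $d_n$ of $p$, the third has norm at most $\alpha_n(\gamma\alpha+\|A\|)d_n+M\alpha_n\le cd_n+M\alpha_n$. Therefore

$$d_{n+1}\le(1-c)d_n+M\alpha_n,\quad n\ge N.\tag{3.3}$$

Iterating, we obtain

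$$d_n\le(1-c)^{n-k}d_k+\frac Mc\sup_{j\ge k}\alpha_j,\quad n\ge k\ge N.$$

Letting $n\to\infty$ and then $k\to\infty$ shows that $d_n\to0$. Finally, $y_n\to p$ by (3.2), and $z_n\to p$ by Lemma 3.2. □

**Remark 3.1** Replace $K'(x_n)$ by $K'(P_Cx_n)$ and $W_n$ by $W_nP_C$ in (1.1). Under the assumptions of Remark 2.1, the resulting scheme is always defined, and it agrees with (1.1) whenever the latter is defined. Since $\|P_Cx-p\|\le\|x-p\|$, the proof above applies to it unchanged.

The hypotheses of [4, Theorem 3.1] are those of Theorem 3.1, with (1.2) in place of (1.3), together with the following.

- (K1) $X$ is invariant under the left translations $(l_sg)(t)=g(st)$, $\|l_s^*\mu_n-\mu_n\|\to0$ for each $s\in S$, $\|\mu_{n+1}-\mu_n\|\to0$, and $T_i(F(\Im)\cap\Omega)\subset F(\Im)$ for each $i$.
- (K2) $\theta$ satisfies (E1)–(E4), and $\varphi$ is convex and lower semicontinuous. Each $\eta(y,\cdot)$ is sequentially weak-to-weak continuous, and $K'$ is sequentially weak-to-strong continuous.
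- (K3) For a fixed $r>0$ and each $x\in C$, there are a bounded $D_x\subset C$ and $z_x\in C$ with
$$\theta(y,z_x)+\varphi(z_x)-\varphi(y)+\tfrac1r\langle K'(y)-K'(x),\eta(z_x,y)\rangle<0,\quad\forall y\in C\setminus D_x.$$
- (K4) $f(C)\subset C$, $0<\alpha<1$, and $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ on $H$, where $\alpha\gamma<\bar\gamma<\alpha\gamma+1$.
- (K5) $\alpha_n+\beta_n\le1$, $\sum\alpha_n=\infty$, $\liminf\beta_n>0$, $\limsup\gamma_n<1$, $\liminf r_n>0$, $\gamma_{n+1}-\gamma_n\to0$ and $r_{n+1}-r_n\to0$.

If $C$ has at least two points, then (A2) implies $\nu-\xi L^2\le L$. The next theorem therefore covers all nontrivial choices of the constants.

**Theorem 3.2** *Fix $L,\xi,\nu>0$ with $0<\nu-\xi L^2\le L$, and positive numbers $\delta_n$ satisfying* (1.2). *The following are equivalent.*

(i) *For all data satisfying the hypotheses of* [4, Theorem 3.1] *with these constants and step sizes, the sequences generated by* (1.1) *converge strongly to a point $x^*\in\mathcal F$ satisfying* (3.1).

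(ii) *Condition* (1.3) *holds.*

*Proof* Theorem 3.1 shows that (ii) implies (i). Suppose that (ii) fails. Let $H=C=\mathbb C$, regarded as the real Euclidean plane, and choose the data as follows.

- Let $Bx=\zeta x$, where $|\zeta|=L$ and $\operatorname{Re}\zeta=\nu-\xi L^2$. Then (A2) holds and $VI(C,B)=\{0\}$.
- Let $S=\{e,s\}$, with identity $e$ and $s^2=s$, and put $T_e=I$ and $T_sx=|x|$. Let $X=\mathbb R^S$ and $\mu_n(g)=g(s)$. This mean is invariant, and $T_{\mu_n}x=|x|$. Let $T_i=I$ and $\lambda_i=\frac12$ for $i\ge1$. Then $W_n=I$ and (K1) holds.
- Let $\theta=0$, $\varphi=0$, $\eta(x,y)=x-y$, $K(x)=\frac\nu2|x|^2$ and $r_n=r=1$. Then (A1) holds with $\lambda=1$ and $\sigma=\kappa=\nu$, and (K2) holds. Condition (K3) holds with $D_x=\{x\}$ and $z_x=x$. Also $z_n=x_n$.
- Let $f\equiv1$, $\alpha=\frac12$, $A=I$ and $\gamma=\bar\gamma=1$. Then (A3) and (K4) hold.
- Let $\beta_n=\gamma_n=\frac12$ and $x_0=1$. Then (A4) and (K5) hold for any $\alpha_n\in(0,\frac12]$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

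Here $\mathcal F=\{0\}$. Put

$$\varepsilon_n=1-|1-\delta_n\zeta|=1-\sqrt{1-L^2\delta_n(\bar\delta-\delta_n)}\in[0,1].$$

By induction, $x_n\in[0,1]$ and

$$y_n=\Bigl(1-\frac{\varepsilon_n}2\Bigr)x_n,\qquad x_{n+1}=\alpha_n+\frac12x_n+\Bigl(\frac12-\alpha_n\Bigr)y_n.$$

It follows that

$$1-x_{n+1}\le(1-\alpha_n)(1-x_n)+\varepsilon_n.\tag{3.4}$$

Since (1.3) fails, $\liminf\varepsilon_n=0$. Since $\varepsilon_n$ is a uniformly continuous function of $\delta_n\in[0,\bar\delta]$, (1.2) gives $\varepsilon_{n+1}-\varepsilon_n\to0$. We can therefore choose disjoint blocks $I_2,I_3,\dots$ of consecutive indices such that $I_k$ has $k$ elements and $\sum_{n\in I_k}\varepsilon_n\le\frac14$.

Set $\alpha_n=1/k$ on $I_k$ and $\alpha_n=1/(n+2)$ outside the blocks. Then $\alpha_n\to0$ and $\sum\alpha_n=\infty$. With $n_k=1+\max I_k$, iteration of (3.4) across $I_k$ gives

$$1-x_{n_k}\le\Bigl(1-\frac1k\Bigr)^k+\frac14\le\frac34.$$

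Thus $x_{n_k}\ge\frac14$ for every $k\geq 2$, and (i) fails. □

**Remark 3.2** The simplest counterexample has $\delta_n\equiv\bar\delta$, which (1.2) permits. Then $\varepsilon_n=0$ and $x_n=1$ for all $n$, whatever the choice of $\alpha_n$, although $\mathcal F=\{0\}$. Examples in which a constant viscosity term outweighs a weak correction appear, for degenerating weights of $W$-mappings, in [10, Proposition 4.7].

**Remark 3.3** Corollaries 3.1–3.3 of [4] are obtained there by putting $B=0$. This mapping is not relaxed $(\xi,\nu)$-cocoercive with $\nu>0$ unless $C$ is a single point. Those statements are therefore not special cases of [4, Theorem 3.1], and we make no claim about them.

**Corollary 3.1** *Under the hypotheses of Theorem* 3.1, *the following hold.*

(i) *If $\gamma f(x^*)=Ax^*$, then $x_n\to x^*$ geometrically.*

(ii) *If $\alpha_n>0$ and $\alpha_{n+1}/\alpha_n\to1$, then $\|x_n-x^*\|=O(\alpha_n)$.*

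*Proof* In case (i), $M=0$ in (3.3). In case (ii), (3.3) gives

$$\frac{d_{n+1}}{\alpha_{n+1}}\le\Bigl(1-\frac c2\Bigr)\frac{d_n}{\alpha_n}+2M$$

for large $n$, so $\{d_n/\alpha_n\}$ is bounded. □
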